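\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\wbar}{\bar{w}}
\newcommand{\vhat}{\hat{v}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Tloop}{T_{\mathrm{loop}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\mathrm{d}}

\title{How Far a Rod Must Turn to Average to a Given Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the edge of stability, rod flow describes the oscillation of an optimizer by a single vector, while central flow describes it by a covariance matrix that can have any rank. The two descriptions can agree on average only if the rod turns. Here we determine exactly how far it must turn, for every covariance and in every dimension, with no restriction on its amplitude. The least swept angle is read off from the minimizer of an explicit strictly convex function of $k$ variables, where $k$ is the rank. The optimal motion is unique up to symmetry and dwells in exactly $k$ directions. The angle has a closed form for $k\le3$, and it is $(k-1)\pi/2$ for $k$ equally excited directions. We also show that a participation ratio of $p$ costs $\gamma_\star p+O(1)$ radians, for an explicit constant $\gamma_\star\approx1.479$. Finally, we convert angle into time for the gradient descent rod flow at leading order in its extent. Under progressive sharpening and with bounded excess sharpness, sustained averaging over $k$ equally excited directions requires windows of at least order $k$ nominal periods of the self-stabilization loop. An exact solution attains this order.
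\end{abstract}

\tableofcontents

\section{Introduction}

\citet{cohen2021} found that full-batch gradient descent spends much of training at the edge of stability, where the top eigenvalue of the Hessian stays near $2/\eta$ for step size $\eta$. As training goes on, further eigenvalues reach this threshold. The iterates then oscillate inside a \emph{critical subspace} of some dimension $k$.

Continuous-time models encode this oscillation in different ways. Central flow \citep{cohen2025} uses a covariance matrix $\Sigma$ of rank up to $k$. Rod flow \citep{regis2026rod} uses one vector $\delta$, whose outer product has rank one. \citet{regis2026unifying} proposed that $\Sigma$ is the time average of $\delta\otimes\delta$, and that the rod acquires the missing rank by turning. In a network with two critical eigenvalues, they saw the average settle after about $\pi$ radians, or about two orbits of the self-stabilization loop.

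How much turning is necessary, and how does the amount depend on $\Sigma$? Rank alone does not decide this, since an arbitrarily short arc can span any number of dimensions. The rod can also change its amplitude, and so give a large weight to a direction that it visits briefly. We call the least swept angle that is compatible with the average $\Sigma$ the \emph{turning cost} $\Theta(\Sigma)$. Here we compute it.

\paragraph{Turning and covariance.} Let $\sigma_1\ge\dots\ge\sigma_k>0$ be the nonzero eigenvalues of $\Sigma$, scaled to sum to one, with $k\ge2$. Choose $z_1<\dots<z_k$ to minimize the strictly convex function
\begin{equation}\label{eq:energy}
\mathcal{E}(z)=\frac12\sum_{j=1}^k\sigma_jz_j^2+\log\sum_{j=1}^k\prod_{l\ne j}\frac1{|z_j-z_l|}.
\end{equation}
Take the polynomial of degree $k-1$ whose values at these points are $1,-1,1,\dots$. Its value at zero is $\cos\Theta(\Sigma)$, and the number of negative $z_j$ selects the branch. The optimal rod dwells in $k$ directions, which are given by discrete orthogonal polynomials. A dimension count would allow $k(k+1)/2$ directions. The reduction to $k$ comes from a conserved quantity of the optimality conditions.

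\paragraph{Turning and effective rank.} Up to absolute constants, the cost is $\bigl(\sum_j(j-1)^2\sigma_j\bigr)^{1/2}$. \citet{regis2026unifying} plot the participation ratio against the swept angle, and we find the largest asymptotic slope that such a plot can have. A rod that visits orthogonal directions does not attain it. The best step is about $78^\circ$.

\paragraph{Turning and time scales.} The lower bounds above hold for any sequence of nonzero vectors, so they apply to the discrete oscillation of every optimizer. For the gradient descent rod flow at leading order, turning also adds one term to the self-stabilization loop. Under progressive sharpening and with bounded excess sharpness, this term limits the long-run turning to $\pi$ radians per nominal loop period. The turning cost then bounds the averaging window from below.

\subsection{Contributions}
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=2pt]
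\item The turning cost, and a proof that rod flow comes arbitrarily close to it on suitable losses (Section~\ref{sec:cost}).
\item An exact formula for the cost and for the optimal motion (Section~\ref{sec:exact}).
\item A dimension-free estimate of the cost, and the sharp price per unit of participation ratio (Section~\ref{sec:rank}).
\item A lower bound on the averaging window of the leading-order rod flow, of the right order for equally excited directions (Section~\ref{sec:time}).
\end{itemize}

\section{Related Work}

\textbf{Edge of stability.} \citet{damian2023} explained the edge of stability by self-stabilization along one sharp direction. \citet{cohen2025} treated several directions through a semidefinite complementarity problem. \citet{berthier2026} derived central flow by the method of multiple scales and noted that, with several critical eigenvalues, the loop generically has no rank-one equilibrium. \citet{triggiano2026} proved averaging principles for one unstable direction. Rod flow is due to \citet{regis2026rod}, and edge flow \citep{marion2026} is another rank-one model. The closest work is \citet{regis2026unifying}, who derived both flows from the edge coupling of \citet{litman2026} and computed the instantaneous turning rate. Their statements about the total angle and the window length are empirical. We know of no earlier bound on either in terms of $\Sigma$.

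\textbf{Curves on spheres.} \citet{ehler2023} study curves along which polynomials average to their spherical mean. They bound the length as the degree grows in a fixed dimension. Our problem concerns second moments, with an arbitrary target, arbitrary weights, and arbitrary dimension. \citet{edelman1995} relate the length of a spherical curve to the expected number of zeros of a Gaussian function.

\textbf{Strings and billiards.} Our proofs borrow from the theory of strings with point masses \citep{gantmacher2002}, including an eigenvalue bound of \citet{krein1955}. The optimality conditions describe a billiard in a quadric. Our conserved quantity is a form of the classical integrals of such billiards \citep{moser1991}, whose periodic orbits are known to satisfy polynomial Pell equations \citep{ramirez2014,dragovic2019}. The products in \eqref{eq:energy} are the spectral weights of a mirror-symmetric Jacobi matrix \citep{deboor1978}. For the participation ratio we use the linear programming method of \citet{cohn2003} and \citet{cohn2007}.

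\section{Background}

This section fixes notation for the two flows and lists the linear algebra used later.

\subsection{Rod Flow and Central Flow}

Let $L:\R^d\to\R$ be a loss with Hessian $H$. In the form given by \citet{regis2026unifying}, rod flow evolves a midpoint $\wbar$ and an extent $\delta$ by
\begin{equation}\label{eq:rod}
\dot{\wbar}=-\tfrac\eta2\bigl[\nabla L(\wbar+\delta)+\nabla L(\wbar-\delta)\bigr],\qquad
\dot\delta=\tfrac\eta2\bigl[\nabla L(\wbar+\delta)-\nabla L(\wbar-\delta)\bigr]-2\delta .
\end{equation}
Write $\Tt[\Sigma]=\nabla_{\wbar}\inner{H(\wbar)}{\Sigma}$. Expanding in $\delta$ gives the \emph{leading-order rod flow}, which coincides with \eqref{eq:rod} when $L$ is a cubic polynomial:
\begin{equation}\label{eq:leading}
\dot{\wbar}=-\eta\bigl[\nabla L(\wbar)+\tfrac12\Tt[\delta\otimes\delta]\bigr],\qquad
\dot\delta=\bigl[\eta H(\wbar)-2I\bigr]\delta .
\end{equation}
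Central flow keeps the first equation and replaces $\delta\otimes\delta$ by a matrix $\Sigma\succeq0$. This matrix is supported on the critical subspace and is the Lagrange multiplier for the constraint $H\preceq\frac2\eta I$. Its participation ratio is $\PR(\Sigma)=(\tr\Sigma)^2/\tr(\Sigma^2)$.

\subsection{Majorization and Jacobi Matrices}\label{sec:linalg}

Let $\sigma$ be a nonincreasing probability vector, padded with zeros as needed. A symmetric matrix $G$ of trace one is \emph{majorized by $\sigma$} if, for every $j$, its $j$ largest eigenvalues sum to at most $\sigma_1+\dots+\sigma_j$. By Ky Fan's maximum principle, this says that $\tr(\Pi G)\le\sigma_1+\dots+\sigma_j$ for every orthogonal projection $\Pi$ of rank $j$. The $n\times n$ matrices majorized by $\sigma$ form a convex set. Each is positive semidefinite, has rank at least the number of nonzero $\sigma_j$, and satisfies $\tr G^2\le\sum_j\sigma_j^2$ \citep{marshall2011}.

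Let $J$ be symmetric, with simple eigenvalues $z_1<\dots<z_n$ and orthonormal eigenvectors $e_j$. Let $\Pi_j$ project onto the first $j$ of them. For $G$ majorized by $\sigma$,
\begin{equation}\label{eq:fan}
\inner{J}{G}=z_n-\sum_{j<n}(z_{j+1}-z_j)\tr(\Pi_jG)\ \ge\ \sum_j\sigma_jz_j .
\end{equation}
Equality forces $e_j^\top Ge_j=\sigma_j$ for all $j$, and the bound on $\tr G^2$ then makes the off-diagonal entries vanish. So equality holds exactly when $G=\sum_j\sigma_j\,e_j\otimes e_j$.

By a \emph{Jacobi matrix} we mean a symmetric tridiagonal matrix with negative off-diagonal entries. Its eigenvalues are simple, $e_j(1)$ and $e_j(n)$ are nonzero, and the piecewise linear interpolant of $e_j$ has exactly $j-1$ zeros \citep{gantmacher2002}. The three-term recurrence gives
\begin{equation}\label{eq:op}
e_j(i)=(-1)^{i-1}e_j(1)\,p_{i-1}(z_j),
\end{equation}
where $p_0,\dots,p_{n-1}$ are the orthonormal polynomials of the measure with mass $e_j(1)^2$ at $z_j$.

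\section{The Turning Cost}\label{sec:cost}

We define the cost for finite sequences. We then show that it is also the best possible bound for rod flow.

\subsection{Paths}

A \emph{path} is a finite sequence of nonzero vectors $\delta_1,\dots,\delta_n$. Its \emph{covariance} is $\sum_i\delta_i\otimes\delta_i$. Its \emph{swept angle} is $\vartheta=\sum_{i<n}\theta_i$, where $\theta_i\in[0,\pi/2]$ is the angle between the lines spanned by $\delta_i$ and $\delta_{i+1}$. For nonzero $\Sigma\succeq0$, define
\begin{equation}
\boxed{\ \Theta(\Sigma)=\inf\{\text{swept angle of a path with covariance }\Sigma\}.\ }
\end{equation}
The cost depends only on the nonzero eigenvalues of $\Sigma$, and it is unchanged by scaling. Until Section~\ref{sec:time} we take $\tr\Sigma=1$. The cost is zero in rank one.

Two parallel neighbors can be merged by adding their squared lengths, which changes neither the covariance nor the angle. A path with no parallel neighbors is \emph{reduced}. By the triangle inequality, deleting a vector never increases the angle.

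Now consider a continuously differentiable rod $\delta(t)=s(t)\vhat(t)$ on $[0,T]$, with $s>0$ and $\norm{\vhat}=1$. The time average $\Sigma$ of $\delta\otimes\delta$ lies in the convex hull of its values. Hence $\Sigma$ is the covariance of a path of the form $\sqrt{q_i}\,\delta(t_i)$ with $t_1<\dots<t_n$, and
\begin{equation}\label{eq:continuous}
\int_0^T\norm{\dot\vhat}\,\dd t\ \ge\ \Theta(\Sigma).
\end{equation}

\subsection{Approximate Averages}

Suppose that $(1-\epsilon)\Sigma\preceq\Sigma'\preceq(1+\epsilon)\Sigma$ with $0\le\epsilon<1$. On the common range there is a positive definite $R$ with $R\Sigma'R=\Sigma$. If $Ru=\alpha u$, then $\alpha^2u^\top\Sigma'u=u^\top\Sigma u$, so $\alpha^{-2}\in[1-\epsilon,1+\epsilon]$. The speed of the axis is $\operatorname{dist}(\dot\delta,\R\delta)/\norm\delta$, so a linear map multiplies angles by at most its condition number. Applying $R$ to the paths with covariance $\Sigma'$ gives
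\begin{equation}\label{eq:robust}
\Theta(\Sigma')\ \ge\ \sqrt{\tfrac{1-\epsilon}{1+\epsilon}}\ \Theta(\Sigma).
\end{equation}

\subsection{Rod Flow Approaches the Cost}\label{sec:attain}

Could the equations of rod flow force a larger angle? Not on general losses. Take a path with covariance $\Sigma$, with signs chosen to make consecutive inner products nonnegative. Let a smooth rod rest at each $\sqrt n\,\delta_i$ for almost a fraction $1/n$ of the time, and let its axis follow the shortest arcs in between. Its average is within a factor $1\pm\epsilon$ of $\Sigma$, with $\epsilon$ as small as we like. Applying $R$ makes the average exactly $\Sigma$, at an arbitrarily small extra angle.

Every smooth nonvanishing $\delta(t)$ on $[0,T]$ solves \eqref{eq:rod} for some loss. Indeed, the symmetric matrix
\[
X(t)=s^{-2}\bigl(\dot\delta\otimes\delta+\delta\otimes\dot\delta\bigr)-s^{-4}\inner{\dot\delta}{\delta}\,\delta\otimes\delta
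\]
satisfies $X\delta=\dot\delta$. Define $f$ by $\eta f'=-1-\frac12\delta^\top\dot X\delta$, and extend $X$ and $f$ smoothly to $\R$. For the loss $L(u,y)=\frac1{2\eta}u^\top(2I+X(y))u+f(y)$, substitution shows that the midpoint $(0,t)$ and the extent $(\delta(t),0)$ solve \eqref{eq:rod}.

\section{Turning and Covariance}\label{sec:exact}

We compute the turning cost exactly. Throughout this section, $\Sigma$ has rank $k\ge2$ and nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_k$.

\subsection{The Relaxed Problem}

It is easier to optimize over a larger set. Fix $N\ge k$, and minimize the swept angle over all paths of at most $N$ vectors whose covariance is \emph{majorized} by $\sigma$. Such a path is described by $N$ unit vectors in $\R^N$ and $N$ nonnegative weights, so a minimizer exists by compactness. After deleting zero weights and merging, it is reduced.

Let $\delta_1,\dots,\delta_n$ be any reduced minimizer, with signs chosen so that $\inner{\delta_i}{\delta_{i+1}}\ge0$. Let $G$ be its Gram matrix, and put $m_i=\norm{\delta_i}^2$. The matrix $G$ has the same nonzero eigenvalues as the covariance. It is therefore majorized by $\sigma$, and $n\ge k$.

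Because $0<\theta_i\le\pi/2$, the function
\[
F(G')=\sum_{i<n}\arccos\frac{G'_{i,i+1}}{\sqrt{G'_{ii}\,G'_{i+1,i+1}}}
\]
is smooth near $G$. It is at least the swept angle of a path with Gram matrix $G'$, with equality at $G$. So $G$ is a local minimizer of $F$ on the convex set of matrices majorized by $\sigma$. It follows that $G$ minimizes $\inner J{\cdot\,}$ on that set, where $J=2\nabla F(G)$. Differentiating, we find a Jacobi matrix:
\begin{equation}\label{eq:J}
J_{ii}=\frac{\cot\theta_{i-1}+\cot\theta_i}{m_i},\qquad
J_{i,i+1}=-\frac1{\sqrt{m_im_{i+1}}\,\sin\theta_i}.
\end{equation}
The terms with $\theta_0$ and $\theta_n$ are omitted.

Let $z_1<\dots<z_n$ and $e_1,\dots,e_n$ be the eigenvalues and eigenvectors of $J$. The equality case of \eqref{eq:fan} gives $G=\sum_{j\le k}\sigma_j\,e_j\otimes e_j$. In suitable orthonormal coordinates,
\begin{equation}\label{eq:modes}
\delta_i=\bigl(\sqrt{\sigma_1}\,e_1(i),\dots,\sqrt{\sigma_k}\,e_k(i)\bigr).
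\end{equation}
Thus the minimizer has spectrum exactly $\sigma$. The relaxation has also told us that it uses the $k$ \emph{lowest} eigenvectors of $J$.

\subsection{The Beaded String}

Place beads of mass $m_i$ at the points $\tau_i=\theta_1+\dots+\theta_{i-1}$ of the interval $[0,\vartheta]$. A \emph{solution at $\zeta\in\R$} is a continuous function $y$ on this interval, together with outer slopes $y'(0^-)$ and $y'(\vartheta^+)$, such that
\begin{equation}\label{eq:string}
y''=-y\ \text{ between beads},\qquad y'(\tau_i^+)-y'(\tau_i^-)=-\zeta\,m_i\,y(\tau_i)\quad(1\le i\le n).
\end{equation}
It is \emph{free} if both outer slopes are zero. The transfer matrix is defined by
\[
\begin{pmatrix}y(\vartheta)\\y'(\vartheta^+)\end{pmatrix}
=M(\zeta)\begin{pmatrix}y(0)\\y'(0^-)\end{pmatrix},\qquad
M=\begin{pmatrix}A&B\\C&D\end{pmatrix}.
\]
It is a product of shears, one for each bead, and of rotations by the angles $\theta_i$. Its entries are polynomials in $\zeta$, and $\det M=1$. At $\zeta=0$ the shears disappear, so
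\begin{equation}\label{eq:A0}
A(0)=\cos\vartheta .
\end{equation}

With $y_i=y(\tau_i)$, the slopes at the two ends of the $i$th gap are
\[
y'(\tau_i^+)=\frac{y_{i+1}-y_i\cos\theta_i}{\sin\theta_i},\qquad
y'(\tau_{i+1}^-)=\frac{y_{i+1}\cos\theta_i-y_i}{\sin\theta_i}.
\]
Comparing with \eqref{eq:J}, the map $e(i)=\sqrt{m_i}\,y_i$ identifies the free solutions at $\zeta$ with the solutions of $Je=\zeta e$. In particular, $C$ vanishes at $z_1,\dots,z_n$.

Let $v(\tau)$ be the unit-speed curve on the unit sphere that joins the points $\delta_i/\sqrt{m_i}$ by shortest arcs, and give it zero outer slopes. Great circles satisfy $v''=-v$. So by \eqref{eq:modes}, the coordinate $v_j$ is a free solution at $z_j$. With $Z=\diag(z_1,\dots,z_k)$, at every bead we have
\begin{equation}\label{eq:bounce}
v'_+-v'_-=-m_iZv,\qquad \inner{Zv}{v}=0 .
\end{equation}
Here $\pm$ marks the two sides of the bead. The second equation follows from the first, since both slopes are orthogonal to $v$.

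\subsection{A Conserved Quantity}

Fix $\zeta\notin\{z_1,\dots,z_k\}$ and let $y$ be any solution at $\zeta$. Define
\[
W_j=v_jy'-v_j'y,\qquad \mathcal I=\sum_{j=1}^k\frac{z_j}{z_j-\zeta}\,W_j^2 .
\]
Each Wronskian $W_j$ is constant between beads. At the $i$th bead, it jumps by
\begin{equation}\label{eq:jump}
W_{j,+}-W_{j,-}=m_i(z_j-\zeta)\,v_j\,y .
\end{equation}
Using \eqref{eq:bounce}, the jump of $\mathcal I$ is
\begin{align*}
\mathcal I_+-\mathcal I_-&=m_iy\sum_jz_jv_j\,(W_{j,+}+W_{j,-})\\
&=m_iy\bigl[\inner{Zv}{v}(y'_++y'_-)-y\inner{Zv}{v'_++v'_-}\bigr]
=y^2\bigl(\norm{v'_+}^2-\norm{v'_-}^2\bigr).
\end{align*}
The speed of $v$ is one inside the interval and zero outside. So $\mathcal I$ is conserved at the interior beads, gains $y(0)^2$ at the first bead, and loses $y(\vartheta)^2$ at the last. Writing $g_\tau(\zeta)=\sum_jz_jv_j(\tau)^2/(z_j-\zeta)$, we obtain
\[
y(0)^2+g_0\,y'(0^-)^2=y(\vartheta)^2+g_\vartheta\,y'(\vartheta^+)^2 .
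\]
This holds for every solution, so $M^\top\diag(1,g_\vartheta)M=\diag(1,g_0)$. Taking determinants shows that $g_0=g_\vartheta$, and we call this function $g$. The first row of the identity $\diag(1,g)M=M^{-\top}\diag(1,g)$ reads
\begin{equation}\label{eq:pell}
A=D,\qquad B=-gC,\qquad\text{and hence}\qquad A^2-1=-gC^2 .
\end{equation}

How many directions does the minimizer visit? Suppose that $n>k$. Then we may take $\zeta=z_n$, where $C$ vanishes, and \eqref{eq:pell} gives $B(z_n)=0$. So there is a nonzero solution at $z_n$ with $y(0)=y(\vartheta)=0$. The vector $e(i)=\sqrt{m_i}\,y_i$ is nonzero, vanishes at both ends, and satisfies $(Je)(i)=z_ne(i)$ for $1<i<n$. Its Rayleigh quotient is therefore the top eigenvalue $z_n$, which makes it an eigenvector of $J$. But no eigenvector of a Jacobi matrix has a zero first entry. We conclude that
\begin{equation}
\boxed{\ n=k.\ }
\end{equation}

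\subsection{The Convex Program}

It remains to locate the $z_j$. Define
\[
P(\zeta)=\prod_{j=1}^k(\zeta-z_j),\qquad \mu_j=\frac1{|P'(z_j)|},\qquad S(z)=\sum_{j=1}^k\mu_j .
\]
Multiplying out the transfer matrix, $A$ has leading term $a_0(-\zeta)^{k-1}$, where $a_0=\prod_{i<k}m_i\sin\theta_i>0$. Likewise $C$ has leading term $m_ka_0(-\zeta)^k$, so $C=(-1)^km_ka_0P$.

Take the solution with $y(0)=1$ and $y'(0^-)=0$, and sum \eqref{eq:jump} over the beads:
\[
v_j(0)\,A(z_j)\,C(\zeta)=(z_j-\zeta)\sum_im_i\,v_j(\tau_i)\,y(\tau_i).
\]
As $\zeta\to z_j$, the solution $y$ tends to $v_j/v_j(0)$. Since $\sum_im_iv_j(\tau_i)^2=\sigma_j$, we get
\begin{equation}\label{eq:norm}
\sigma_j=-v_j(0)^2\,A(z_j)\,C'(z_j).
\end{equation}
From $A=D$ and $\det M=1$ we have $A(z_j)^2=1$. The sign of $C'(z_j)$ is $(-1)^j$, so \eqref{eq:norm} forces
\begin{equation}\label{eq:alternate}
A(z_j)=(-1)^{j-1}.
\end{equation}
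Next, compare the terms of first order in $\zeta-z_j$ in the last equation of \eqref{eq:pell}. This gives $2A(z_j)A'(z_j)=z_jv_j(0)^2C'(z_j)^2$. Eliminating $v_j(0)$ with \eqref{eq:norm},
\begin{equation}\label{eq:balance}
\sigma_jz_j=-\frac{2A'(z_j)}{C'(z_j)} .
\end{equation}

The right-hand side is a gradient, up to a positive factor. By \eqref{eq:alternate}, $A$ is the Lagrange interpolant of alternating signs at the nodes $z_j$. Its leading coefficient is $\sum_j(-1)^{j-1}/P'(z_j)=(-1)^{k-1}S$, so $a_0=S$. Now regard this interpolant as a function of the nodes. Differentiating the interpolation conditions shows that $\partial A/\partial z_j$ equals $-A'(z_j)$ at $z_j$ and vanishes at the other nodes. Its coefficient of $\zeta^{k-1}$ is therefore
\[
(-1)^{k-1}\,\partial_jS=-\frac{A'(z_j)}{P'(z_j)} .
\]
Substituting this and $C=(-1)^km_kSP$ into \eqref{eq:balance}, we arrive at
\begin{equation}
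\sigma_jz_j+\frac2{m_k}\,\partial_j\log S(z)=0\qquad(1\le j\le k).
\end{equation}
The gradient of $\log S$ is homogeneous of degree $-1$. Hence $\sqrt{m_k/2}\,z$ is a critical point of $\mathcal E=\frac12\sum_j\sigma_jz_j^2+\log S$, which is the function in \eqref{eq:energy}.

On the convex region $z_1<\dots<z_k$, each $\log\mu_j=-\sum_{l\ne j}\log|z_j-z_l|$ is convex. Then $\log S$ is convex, as a log-sum-exp of convex functions, and $\mathcal E$ is strictly convex. The critical point that we have found is its unique minimizer. This determines $z$ up to a positive factor.

It also determines the path. By \eqref{eq:modes} and \eqref{eq:norm}, $e_j(1)^2=m_1v_j(0)^2/\sigma_j=m_1/|C'(z_j)|$. These numbers sum to one, so $e_j(1)^2=\mu_j/S$. Equation \eqref{eq:op} now gives every $e_j$, and the result does not change when $z$ is rescaled.

\subsection{The Angle}

Equations \eqref{eq:A0} and \eqref{eq:alternate} give $\cos\vartheta$, again independently of the scale of $z$. To find the branch, consider the form $Q(y)=\int_0^\vartheta(y'^2-y^2)\,\dd\tau$ on $H^1(0,\vartheta)$. Expanding in the functions $\cos(l\pi\tau/\vartheta)$ shows that it has $\lceil\vartheta/\pi\rceil$ negative directions.

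This space is the direct sum of the functions that solve $y''=-y$ between beads and the functions that vanish at all beads. Integration by parts shows that the two summands are $Q$-orthogonal, and that $Q(y)=e^\top Je$ on the first. On the second, $Q$ is positive definite because every gap is shorter than $\pi$. So exactly $\lceil\vartheta/\pi\rceil$ of the $z_j$ are negative.

The minimum does not depend on $N$, and it is attained by a path with spectrum $\sigma$. It therefore equals $\Theta(\Sigma)$. Every reduced optimal path for $\Sigma$ is a relaxed minimizer for large $N$, so the analysis applies to it. We have proved the following.

\begin{theorem}\label{thm:exact}
Let $\Sigma=\sum_{j\le k}\sigma_j\,u_j\otimes u_j$ have trace one, with $u_j$ orthonormal, $\sigma_1\ge\dots\ge\sigma_k>0$, and $k\ge2$. The function \eqref{eq:energy} has a unique minimizer with $z_1<\dots<z_k$. If $\nu$ of its entries are negative, then
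\begin{equation}
\boxed{\ \cos\Theta(\Sigma)=\sum_{j=1}^k(-1)^{j-1}\prod_{l\ne j}\frac{z_l}{z_l-z_j},\qquad(\nu-1)\pi<\Theta(\Sigma)\le\nu\pi .\ }
\end{equation}
Up to the signs of its vectors and the choice of the eigenvectors $u_j$, the only reduced optimal path is
\[
\delta_i=\sum_{j=1}^k\sqrt{\sigma_j\mu_j/S}\ p_{i-1}(z_j)\,u_j\qquad(1\le i\le k),
\]
where the $p_i$ are the orthonormal polynomials of the measure with mass $\mu_j/S$ at $z_j$. Moreover, $\Theta(\Sigma')\ge\Theta(\Sigma)$ whenever $\Sigma'$ is majorized by $\sigma$.
\end{theorem}

The reverse of an optimal path is optimal. By uniqueness, its amplitudes and angles read the same in both directions.

\subsection{Closed Forms}

\paragraph{Equally excited directions.} If $\sigma_j=1/k$ for all $j$, the $k\times k$ Gram matrix of the optimal path is $I/k$. The path runs through an orthogonal basis, and
\begin{equation}\label{eq:iso}
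\boxed{\ \Theta=(k-1)\,\pi/2 .\ }
\end{equation}
By majorization, this is also a lower bound for any covariance in which no direction carries more than a fraction $1/k$ of the trace.

\paragraph{Two directions.} Since $S$ is invariant under translations, the minimizer always satisfies $\sum_j\sigma_jz_j=0$. For $k=2$, this makes $z$ a positive multiple of $(-\sigma_2,\sigma_1)$. Then $\cos\Theta=\sigma_1-\sigma_2$, so
\begin{equation}\label{eq:two}
\boxed{\ \Theta=2\arcsin\sqrt{\sigma_2} .\ }
\end{equation}
Equivalently, $\cos^2\Theta=2/\PR-1$. The two-eigenvalue experiment of \citet{regis2026unifying} has $\PR=1.70$, which costs $1.14$ radians. The rod in that experiment turns nearly three times as far as it must.

\paragraph{Three directions.} Let $p=z_2-z_1$ and $q=z_3-z_2$. Then $S=2/(pq)$. When $\sum_j\sigma_jz_j=0$, we also have
\[
\sum_j\sigma_jz_j^2=\sigma_1(1-\sigma_1)p^2+\sigma_3(1-\sigma_3)q^2+2\sigma_1\sigma_3\,pq .
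\]
At fixed $pq$, this is least when the first two terms are equal. Write $\sigma_1=\cos^2\alpha$ and $\sigma_3=\sin^2\beta$ with acute angles, so that $\alpha+\beta\le\pi/2$. Up to scale, $1/p=\sin\alpha\cos\alpha$ and $1/q=\sin\beta\cos\beta$, which gives
\[
z=(-\tan\alpha-\tan\beta,\ \ \cot\alpha-\tan\beta,\ \ \cot\alpha+\cot\beta).
\]
Here $\nu=1$ and $A(0)=1+2z_1z_3/(pq)=\cos(2\alpha+2\beta)$. Therefore
\begin{equation}
\boxed{\ \Theta=2\arcsin\sqrt{\sigma_2+\sigma_3}+2\arcsin\sqrt{\sigma_3} .\ }
\end{equation}

\section{Turning and Effective Rank}\label{sec:rank}

We compare the cost with two summaries of the spectrum. The first determines it up to absolute constants. The second is the participation ratio.

\subsection{A Dimension-Free Estimate}

Define $\rho(\Sigma)^2=\sum_j(j-1)^2\sigma_j$. Take any reduced path with covariance $\Sigma$ and nonnegative consecutive inner products, and define $m_i$, $\tau_i$, and $G$ as before. Let $J_0$ be the Jacobi matrix of the form $\sum_i(y_{i+1}-y_i)^2/\theta_i$ in the variables $\sqrt{m_i}\,y_i$. Its eigenvalues $0=\kappa_1<\dots<\kappa_n$ obey the bound of \citet{krein1955},
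\begin{equation}\label{eq:krein}
\kappa_j\ge4(j-1)^2/\vartheta .
\end{equation}
We recall the argument. For $j\ge2$, the piecewise linear eigenfunction $y$ has $j$ nodal intervals. On one of length $\ell$ and mass $m$, we have $\int y'^2=\kappa_j\sum m_iy_i^2\le\kappa_jm\max y^2$. We also have $\int y'^2\ge4\max y^2/\ell$ if $y$ vanishes at both ends, and $\int y'^2\ge\max y^2/\ell$ on the two outer intervals. So the numbers $\sqrt{\kappa_j\ell m}$ sum to at least $2(j-1)$. By the Cauchy--Schwarz inequality, they sum to at most $\sqrt{\kappa_j\vartheta}$.

Let $\vhat_i=\delta_i/\sqrt{m_i}$. A chord is shorter than its arc, so \eqref{eq:fan} and \eqref{eq:krein} give
\[
\vartheta\ \ge\ \sum_{i<n}\frac{\norm{\vhat_{i+1}-\vhat_i}^2}{\theta_i}=\inner{J_0}{G}\ \ge\ \sum_j\sigma_j\kappa_j\ \ge\ \frac{4\rho^2}{\vartheta}.
\]

For an upper bound, consider the rod
\begin{equation}\label{eq:cosine}
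\delta(t)=\bigl(\sqrt{\sigma_1},\ \sqrt{2\sigma_2}\cos\pi t,\ \dots,\ \sqrt{2\sigma_k}\cos(k-1)\pi t\bigr),\qquad0\le t\le1 .
\end{equation}
It averages to $\diag(\sigma)$, and $\int\norm{\dot\delta}^2=\pi^2\rho^2$. Appendix~\ref{app:cosine} shows that $\int\norm\delta^{-2}\le5/4$. Since $\norm{\dot\vhat}\le\norm{\dot\delta}/\norm\delta$, the Cauchy--Schwarz inequality and \eqref{eq:continuous} complete the proof of the following.

\begin{theorem}\label{thm:rho}
For every $\Sigma\succeq0$ of trace one,
\begin{equation}
\boxed{\ 2\,\rho(\Sigma)\ \le\ \Theta(\Sigma)\ \le\ \tfrac{\sqrt5}{2}\pi\,\rho(\Sigma).\ }
\end{equation}
\end{theorem}

Letting $\sigma_2\to0$ in \eqref{eq:two} shows that the constant $2$ is optimal. For a power law $\sigma_j\propto j^{-\alpha}$ on $k$ directions, the cost has order $k$ when $0\le\alpha<1$ and order $k^{(3-\alpha)/2}$ when $1<\alpha<3$. It stays bounded as $k\to\infty$ exactly when $\alpha>3$.

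\subsection{The Participation Ratio}

Equation \eqref{eq:iso} suggests that each unit of participation ratio costs $\pi/2$. Can a rod do better? It can, by stopping short of a right angle.

Take $n$ unit vectors such that neighbors meet at an angle $a\in(\pi/3,\pi/2)$ and all other pairs are orthogonal. They exist because their Gram matrix is diagonally dominant. This path has
\begin{equation}\label{eq:lattice}
\vartheta=(n-1)a,\qquad\PR=\frac{n^2}{n+2(n-1)\cos^2a}>\frac{n}{2+\cos2a}.
\end{equation}
For large $n$, the price per unit is $a(2+\cos2a)$. Its derivative $2+\cos2a-2a\sin2a$ is convex on this interval, negative at $\pi/3$, and positive at $\pi/2$. From now on, let $a$ be its unique zero there, and put
\begin{equation}\label{eq:gamma}
\gamma_\star=a(2+\cos2a),\qquad a\approx1.3675,\quad\gamma_\star\approx1.479 .
\end{equation}
Given $p\ge1$, the choice $n=\lceil(2+\cos2a)p\rceil$ in \eqref{eq:lattice} gives $\PR>p$ and $\vartheta<\gamma_\star p$.

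We now show that no path has a lower price. Let $h(\tau)=\cos^2\tau$ for $|\tau|\le\pi/2$, and $h(\tau)=0$ otherwise. The angle between the lines through $\delta_i$ and $\delta_l$ is at most $|\tau_i-\tau_l|$. For a path whose covariance has trace one, this gives
\begin{equation}\label{eq:pair}
\frac1{\PR}=\sum_{i,l}m_im_l\inner{\vhat_i}{\vhat_l}^2\ \ge\ \sum_{i,l}m_im_l\,h(\tau_i-\tau_l).
\end{equation}
Appendix~\ref{app:aux} constructs a continuous function $f(y)=O(y^{-4})$ whose Fourier transform $\hat f(\omega)=\int f(y)e^{-2\pi\mathrm i\omega y}\dd y$ has compact support, and which satisfies
\begin{equation}\label{eq:aux}
f(y)\le h(ay),\qquad\hat f\ge0,\qquad\hat f(0)=2+\cos2a .
\end{equation}
Put $\ell=\vartheta+\pi/2$. If $|\tau|\le\vartheta$ and $q$ is a nonzero integer, then $h(\tau+q\ell)=0$. By Poisson summation,
\[
h(\tau)\ \ge\ \sum_{q\in\mathbb Z}f\Bigl(\frac{\tau+q\ell}a\Bigr)=\frac a\ell\sum_{q\in\mathbb Z}\hat f\Bigl(\frac{qa}\ell\Bigr)e^{2\pi\mathrm iq\tau/\ell}.
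\]
Insert this into \eqref{eq:pair}. Every frequency contributes a nonnegative amount, and the zero frequency contributes $\gamma_\star/\ell$. Hence $\gamma_\star\PR\le\vartheta+\pi/2$.

\begin{theorem}\label{thm:pr}
For $p\ge1$, let $\Theta_p$ be the infimum of $\Theta(\Sigma)$ over all covariances, in any dimension, with $\PR(\Sigma)\ge p$. With $\gamma_\star$ as in \eqref{eq:gamma},
\begin{equation}
\boxed{\ \gamma_\star p-\pi/2\ \le\ \Theta_p\ \le\ \gamma_\star p .\ }
\end{equation}
\end{theorem}

\section{Turning and Time Scales}\label{sec:time}

We bound how fast the leading-order rod flow can turn, and deduce how long it needs to average. In this section $\Sigma$ is not normalized.

\subsection{The Loop with a Moving Axis}

Let $L$ be $C^3$, and let $(\wbar,\delta)$ solve \eqref{eq:leading} with $\delta=s\vhat\ne0$. \citet{regis2026unifying} describe one sharp direction by its excess sharpness $x$, its progressive sharpening $r$, and its sharpness reduction coefficient $c$. We evaluate the same quantities along the current axis:
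\[
x=\eta\,\vhat^\top H\vhat-2,\qquad r=-\eta\inner{\Tt[\vhat\otimes\vhat]}{\nabla L},\qquad c=\norm{\Tt[\vhat\otimes\vhat]}^2 .
\]
The velocity $\dot\vhat$ is the component of $\eta H\vhat$ orthogonal to $\vhat$, so $\eta\,\dot\vhat^\top H\vhat=\norm{\dot\vhat}^2$. Differentiating $x$ gives
\begin{equation}\label{eq:loop}
\boxed{\ \dot s=xs,\qquad\dot x=\eta\Bigl(r-\frac\eta2cs^2\Bigr)+2\norm{\dot\vhat}^2 .\ }
\end{equation}
The last term is absent for a fixed axis. The rod always turns toward sharper directions, and it must undo the resulting gain in $x$ through its amplitude.

Given a covariance $\Sigma$ and an upper bound $\bar c>0$ on $c$, define the \emph{nominal loop period}
\[
\Tloop=\frac{2\pi}{\eta\sqrt{\bar c\,\tr\Sigma}} .
\]
For a fixed axis with constant $r$ and $c=\bar c$, we have $\tr\Sigma=2r/(\eta c)$. Then $\Tloop=2\pi/\sqrt{2\eta r}$ is the period of the small orbits of \eqref{eq:loop}.

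\subsection{The Averaging Window}

Consider $K$ consecutive windows of length $T$. Suppose that $r$ has nonnegative mean over them, that $c\le\bar c$, and that $|x|\le\xi$ at the initial and final times. Integrating \eqref{eq:loop} bounds the total swept angle:
\[
\vartheta^2\ \le\ KT\int\norm{\dot\vhat}^2\dd t\ \le\ KT\Bigl(\frac{\eta^2\bar c}4\int s^2\,\dd t+\xi\Bigr).
\]
If $s^2$ has mean $\tr\Sigma$, this allows $\pi$ radians per nominal period in the long run. Now suppose that the average over each window is within a factor $1\pm\epsilon$ of $\Sigma$. Then $\int s^2\le(1+\epsilon)KT\tr\Sigma$. By \eqref{eq:continuous} and \eqref{eq:robust}, each window sweeps at least $\sqrt{(1-\epsilon)/(1+\epsilon)}\,\Theta(\Sigma)$. Dividing by $K^2$ proves the following.

\begin{theorem}\label{thm:window}
Let $L$ be $C^3$ and let $(\wbar,\delta)$ solve \eqref{eq:leading} on $[0,KT]$ with $\delta\ne0$. Assume that $c\le\bar c$ throughout, that $\int_0^{KT}r\,\dd t\ge0$, and that $|x|\le\xi$ at times $0$ and $KT$. Let $0\le\epsilon<1$, and assume that the average of $\delta\otimes\delta$ over each of the $K$ consecutive windows of length $T$ lies between $(1-\epsilon)\Sigma$ and $(1+\epsilon)\Sigma$. Then
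\begin{equation}
\boxed{\ \frac{1-\epsilon}{1+\epsilon}\,\Theta(\Sigma)^2\ \le\ (1+\epsilon)\Bigl(\frac{\pi T}{\Tloop}\Bigr)^2+\frac{\xi T}K .\ }
\end{equation}
\end{theorem}

If the averaging is sustained, meaning that these hypotheses hold for arbitrarily large $K$, the last term drops out. For $k$ equally excited directions, \eqref{eq:iso} then gives
\begin{equation}\label{eq:linear}
T\ \ge\ \frac{\sqrt{1-\epsilon}}{1+\epsilon}\cdot\frac{k-1}2\,\Tloop .
\end{equation}
No fixed number of loop periods can serve as the averaging window for all $k$.

\subsection{A Rod That Attains the Order}

Let $u\in\R^k$, let $Y$ be a symmetric $k\times k$ matrix with the Frobenius norm, and fix $\sigma>0$. Consider the cubic loss
\[
L(u,Y)=\tfrac1\eta\norm u^2+\tfrac12\inner{Y}{u\otimes u-\sigma I}.
\]
Central flow rests at the origin with $\Sigma=\sigma I_k$. Rod flow with midpoint $(0,Y)$ and extent $(\delta,0)$ reduces exactly to
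\begin{equation}\label{eq:example}
\dot\delta=\eta Y\delta,\qquad\dot Y=\tfrac\eta2(\sigma I-\delta\otimes\delta),
\end{equation}
with $c=1$ and $r=\eta\sigma/2$.

Let $b_1,\dots,b_k$ be the standard basis, and let $E$ be the lowering operator with $Eb_1=0$ and $Eb_j=\sqrt{j-1}\,b_{j-1}$. Then $E^\top b_k=0$ and $[E,E^\top]=I-k\,b_k\otimes b_k$. Put
\[
\delta_0=\sqrt{k\sigma}\,b_k,\qquad Y_0=\tfrac{\sqrt\sigma}2(E+E^\top),\qquad\Omega=\tfrac{\eta\sqrt\sigma}2(E-E^\top).
\]
We have $\Omega\delta_0=\eta Y_0\delta_0$ and $[\Omega,Y_0]=\frac\eta2(\sigma I-\delta_0\otimes\delta_0)$. So $\delta=e^{t\Omega}\delta_0$ and $Y=e^{t\Omega}Y_0e^{-t\Omega}$ solve \eqref{eq:example}, with $x\equiv0$ and operator norm $\norm Y\le\sqrt{k\sigma}$.

Integrating the equation for $Y$, the average over any window of length $T$ differs from $\sigma I$ by at most $4\sqrt{k\sigma}/(\eta T)$ in operator norm. Every window is thus within a factor $1\pm\epsilon$ of $\Sigma$ as soon as $T\ge\frac{2k}{\pi\epsilon}\Tloop$. For fixed $\epsilon\in(0,1)$, the linear growth in \eqref{eq:linear} is the right order.

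\section{Conclusion}

We have found the least angle through which a rank-one oscillation must turn to average to a given covariance, together with the motion that achieves it. One strictly convex minimization gives both. For the leading-order rod flow, the cost also separates two times that are comparable when few directions are critical: the nominal period of self-stabilization, and the window over which the rod reproduces the covariance of central flow.

\paragraph{Limitations.} Our results say what averaging requires. They do not show that it occurs. The losses of Section~\ref{sec:attain} are built to steer the rod, and we do not claim that a self-stabilizing rod follows the optimal path. Theorems~\ref{thm:exact}--\ref{thm:pr} apply to any optimizer, but Theorem~\ref{thm:window} concerns only the flow \eqref{eq:leading}, and we have shown its order to be sharp only for equally excited directions. We ran no experiments.

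\paragraph{Future work.} The ratio of the swept angle to the turning cost can be computed from the iterates alone, and it would be useful to see how it changes as more eigenvalues become critical. Other open questions are the exact cost for a rod that must return to its initial axis, and an analog of \eqref{eq:loop} for momentum methods.

\appendix

\section{The Amplitude of the Cosine Rod}\label{app:cosine}

This appendix proves that the rod \eqref{eq:cosine} satisfies $\int_0^1\norm\delta^{-2}\dd t\le5/4$.

Its squared amplitude is $q(t)=1+\sum_{j\ge2}\sigma_j\cos2\pi(j-1)t$. We first show that $q\ge1/2$. A nonincreasing probability vector is a convex combination of the uniform vectors on $\{1,\dots,n\}$, so it suffices to treat these. For them,
\[
q=1+\frac{\Delta_n-1}{2n},\qquad\Delta_n(t)=\frac{\sin(2n-1)\pi t}{\sin\pi t},
\]
and we need $\Delta_n\ge1-n$. This is clear for $\Delta_1=1$ and $\Delta_2=1+2\cos2\pi t$. For $n\ge3$, the function $\Delta_n$ is negative only at points where
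\[
\sin\pi t\ \ge\ \sin\frac\pi{2n-1}\ \ge\ \frac{5\sin(\pi/5)}{2n-1}\ \ge\ \frac1{n-1},
\]
using the concavity of the sine. At such points $|\Delta_n|\le n-1$, as required.

Now write $1/q=2-q+(q-1)^2/q$. Since $\int q=1$,
\[
\int_0^1\frac{\dd t}q\ \le\ 1+2\int_0^1(q-1)^2\dd t=1+\sum_{j\ge2}\sigma_j^2\ \le\ 1+\sigma_1(1-\sigma_1)\ \le\ \frac54 .
\]

\section{The Auxiliary Function}\label{app:aux}

This appendix constructs the function in \eqref{eq:aux}.

Let $\kappa=\cos^2a$, so that $0<\kappa<1/4$. The equation for $a$ reads $2a\sin2a=1+2\kappa=2+\cos2a$. Define
\begin{align*}
f(y)&=\Bigl(\frac{\sin\pi y}{\pi y}\Bigr)^2\,\frac{1-(1-4\kappa)y^2}{(1-y^2)^2}\\
&=\frac{\sin^2\pi y}{\pi^2}\Bigl[\frac1{y^2}+\frac\kappa{(y-1)^2}+\frac\kappa{(y+1)^2}+\frac{1+2\kappa}{1-y^2}\Bigr].
\end{align*}
The singularities are removable, and $f(y)=O(y^{-4})$. Setting $\kappa=0$ recovers the one-dimensional function of \citet{cohn2003}.

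\subsection{The Fourier Transform}

The transforms of $\sin^2(\pi y)/(\pi y)^2$ and $\sin^2(\pi y)/(\pi^2(1-y^2))$ are supported on $[-1,1]$. There they equal $1-|\omega|$ and $\sin(2\pi|\omega|)/(2\pi)$, respectively. With $t=2\pi(1-|\omega|)$, it follows that on this interval
\[
2\pi\hat f(\omega)=(1-4\kappa)(t-\sin t)+2\kappa\bigl(t(2+\cos t)-3\sin t\bigr).
\]
The first term is nonnegative. So is the second, because $t-3\sin t/(2+\cos t)$ vanishes at zero and has derivative $(1-\cos t)^2/(2+\cos t)^2$. Taking $t=2\pi$ gives $\hat f(0)=1+2\kappa$.

\subsection{The Pointwise Bound}

Let $y_0=(1-4\kappa)^{-1/2}$ and $b=\pi/(2a)$. From $1.36<a<1.37$ we get $1<y_0<1.11<b<2$. For $|y|\ge y_0$, we have $f(y)\le0\le h(ay)$.

For $u=y^2\in[0,y_0^2)$, put $\phi(u)=\log\bigl(\cos^2(ay)/f(y)\bigr)$. We must show that $\phi\ge0$. We have $f(0)=1$, $f(1)=\kappa$, and $f'(1)=-\frac12(1+2\kappa)=-a\sin2a$. Hence
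\[
\phi(0)=\phi(1)=\phi'(1)=0 .
\]
The product formulas for the sine and the cosine give
\[
\phi'(u)=\frac1{y_0^2-u}+\sum_{n\ge2}\frac2{n^2-u}-\sum_{n\ge1}\frac2{(2n-1)^2b^2-u}
=\int_{y_0^2}^\infty\frac{\chi(\sqrt t)}{(t-u)^2}\,\dd t,
\]
where
\[
\chi(y)=1+2\,\#\{n\ge2:n\le y\}-2\,\#\{n\ge1:(2n-1)b\le y\}.
\]
The function $\chi$ equals $1$ on $(y_0,b)$ and $-1$ on $(b,2)$. It is at least $1$ on $[2,\infty)$, where the second count never exceeds the first. So it changes sign twice.

Descartes' rule for Laplace transforms states that the transform has at most as many real zeros in its open interval of convergence, counted with multiplicity, as the density has sign changes \citep[Part~V]{polya1976}. Since $(t-u)^{-2}=\int_0^\infty p\,e^{pu}e^{-pt}\,\dd p$, two applications show that $\phi'$ has at most two zeros, counted with multiplicity.

One zero is $u=1$, and Rolle's theorem gives another at some $u_1\in(0,1)$. Both are therefore simple. Since $\phi'\to+\infty$ as $u\uparrow y_0^2$, the function $\phi$ increases on $[0,u_1]$, decreases on $[u_1,1]$, and increases on $[1,y_0^2)$. Together with $\phi(0)=\phi(1)=0$, this proves that $\phi\ge0$.

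\end{document}
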